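# Rule Labels Are Not Just Names: Disjunctive Causal Stable Models and the Third Level of the Polynomial Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The causal stable model semantics explains each true atom by an expression over rule labels. Without disjunction, identifying two labels merely rewrites these expressions. We ask which explanations survive such an identification when disjunction is allowed. For finite propositional programs, we show that survival is $\Pi_2^P$-complete. In turn, brave sufficient causation is $\Sigma_3^P$-complete and cautious necessary causation is $\Pi_3^P$-complete. This holds for positive programs whose only stable model makes every atom true, both when each label is used at most twice and when there is a single rule label. If ground instances inherit the label of their rule, cautious necessity captures $\Pi_3^P$ on ordered databases. Nevertheless, one causal stable model over a given stable model can always be found in polynomial time with an NP oracle. We also define a class containing all head-cycle-free and all uniquely labelled programs for which, given the stable model, brave sufficient explanation is NP-complete and cautious necessity is coNP-complete.

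## 1 Introduction

A stable model of a logic program says which atoms hold, but not why. The causal semantics of Cabalar, Fandinno and Fink (2014a) supplies this information. Each rule receives a label, and each true atom receives an algebraic expression that records its derivations. Cabalar and Fandinno (2016) extended the idea to disjunctive programs. There, one stable model may have several *causal stable models*, which agree on truth and differ in their explanations.

Labels need not be distinct. A programmer may give several rules one label to say that they are cases of the same law, or let the ground instances of a rule inherit its label. Without disjunction this is harmless: replacing a label in a positive program makes the same replacement in its least causal model (Cabalar et al. 2014a, Theorem 4). In this sense labels are just names. We ask whether this remains true with disjunction. *When labels are identified, which explanations survive?*

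Consider the following program $P_1$, a variation on a legal example of Cabalar et al. (2014a), together with the facts $drunk$ and $resist$:

$$r_1: fine \vee prison \leftarrow drunk \qquad r_2: fine \leftarrow drunk \qquad r_3: prison \leftarrow resist$$

Its only stable model makes all four atoms true. There are two causal stable models:

| | $fine$ | $prison$ |
|---|---|---|
| $I$ | $drunk\cdot r_1\cdot fine + drunk\cdot r_2\cdot fine$ | $resist\cdot r_3\cdot prison$ |
| $I'$ | $drunk\cdot r_2\cdot fine$ | $drunk\cdot r_1\cdot prison + resist\cdot r_3\cdot prison$ |

Now regard the first two rules as clauses of one law, and rename $r_2$ as $r_1$. The two values of $fine$ become equal, so $I'$ stops being minimal and disappears. The statement "resisting was necessary for going to prison in every causal stable model" changes from false to true, although it mentions no rule label.

This effect turns out to be a source of computational power. We prove the following for finite programs.

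- Any $\Pi_2^P$ condition can be made to decide which members of a family of explanations survive, even when labels are only identified in pairs (Section 3).
- Brave sufficiency is $\Sigma_3^P$-complete and cautious necessity is $\Pi_3^P$-complete, even for positive programs whose unique stable model is known. With variables and inherited labels, cautious necessity captures $\Pi_3^P$ on ordered databases. Finding *one* causal stable model over a given stable model needs only an NP oracle (Section 4).
- If no head cycle involves a repeated label, in a sense made precise below, causal stable models have a fixpoint characterisation. Given the stable model, brave sufficient explanation and cautious necessity then fall to NP and coNP (Section 5).

Section 2 recalls the semantics, and Sections 6 and 7 discuss related work and open issues. All proofs are in the Appendix.

## 2 Preliminaries

We fix finite sets of atoms and labels $At\subseteq Lb$ and put $Lb_R=Lb\setminus At$. Programs are finite sets of labelled disjunctive rules, with default negation allowed in bodies and heads. They are propositional and have no causal-choice rules unless we say otherwise. "The fact $a$" means the rule $(a: a\leftarrow)$, and every other rule has its label in $Lb_R$. A program is *uniquely labelled* if no two rules share a label.

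A positive rule is written $\ell: H\leftarrow B$, where $H$ and $B$ are sets of atoms. It is *normal* if $|H|=1$. For a normal positive program $N$, $Cn(N)$ is its classical least model. The reduct $P^M$ and the (standard) stable models of $P$ are as usual, and the reduct keeps the labels.

We use the presentation of causal values by graphs (Cabalar et al. 2014a).

**Definition 1 (Causal values).** A *c-graph* is a transitive set of edges $G\subseteq Lb\times Lb$ with a loop at each of its vertices. The graph $G\cdot G'$ is the least c-graph that contains $G$, $G'$ and all edges from a vertex of $G$ to a vertex of $G'$. A *value* is a set of c-graphs closed under supergraphs. On values, $+$ is union, $*$ is intersection, $\le$ is inclusion and $0=\emptyset$. The value $U\cdot U'$ consists of the supergraphs of the graphs $G\cdot G'$ with $G\in U$ and $G'\in U'$.

A label $\ell$ stands both for the graph $\{(\ell,\ell)\}$ and for the value it generates. Application '$\cdot$' is associative and monotone, and it satisfies *absorption*: $U\cdot U'\le U * U'$.

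An *interpretation* $I$ maps atoms to values, and interpretations are ordered pointwise. We write $Atoms(I)=\{a\mid I(a)\ne0\}$, and $I(B)$ for the product of the values $I(b)$ with $b\in B$.

**Definition 2 (Cabalar and Fandinno 2016).** $I$ satisfies $\ell:H\leftarrow B$ *through* $a\in H$ if
$$I(B)\cdot\ell\cdot a\ \le\ I(a).$$
It satisfies the rule if it does so through some $a\in H$. We read a constraint as requiring $I(B)=0$. Let $I\sqsubseteq J$ mean that $I\le J$ or $Atoms(I)\subsetneq Atoms(J)$. Then $I$ is a *causal stable model* of $P$ if it is a $\sqsubseteq$-minimal model of $P^{Atoms(I)}$.

Note that a single head atom must account for *all* the causes of the body. We write $CS(P,M)$ for the set of causal stable models $I$ with $Atoms(I)=M$. It is non-empty exactly when $M$ is a stable model (Cabalar and Fandinno 2016).

**Definition 3 (Cabalar et al. 2014b).** A c-graph $G$ is a *sufficient explanation* for $p$ in $I$ if $G\in I(p)$. It is a *sufficient cause* if it is a $\subseteq$-minimal member of $I(p)$. It is a *necessary cause* if $I(p)\neq0$ and every member of $I(p)$ contains $G$.

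Given $P$, $G$ and $p$, a *brave* query asks whether such a property holds in some causal stable model, and a *cautious* query asks whether it holds in all of them. In the *local* version, we are also given a set $M$, promised to be a stable model, and only $CS(P,M)$ is considered.

## 3 Explanations that survive a renaming

Causal values can be exponentially large, so we first give models a short description. The *pattern* of a normal rule $\rho=(\ell:a\leftarrow B)$ is the edge set
$$E(\rho)=\{(b,\ell)\mid b\in B\}\cup\{(\ell,a)\}.$$
For a normal positive program $N$, let $N[G]=\{\rho\in N\mid E(\rho)\subseteq G\}$.

**Proposition 1.** Every normal positive program $N$ has a least model $I_N$, given by
$$G\in I_N(a)\quad\text{iff}\quad a\in Cn(N[G]).$$

Let $M$ be a stable model of $P$. The *core* $P_M$ consists of the rules $\ell:H\cap M\leftarrow B$ such that $\ell:H\leftarrow B$ is in $P^M$ and $B\subseteq M$. All its heads are non-empty. For a rule $r$ with head atom $a$, let $r^a$ be the normal rule that keeps only $a$ in the head. A *selection* $\sigma$ picks a head atom $\sigma(r)$ of each $r\in P_M$. We identify it with the normal program $\{r^{\sigma(r)}\mid r\in P_M\}$.

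**Proposition 2.** Let $M$ be a stable model of $P$. Then $CS(P,M)$ is the set of $\le$-minimal models of $P_M$. These are the $\le$-minimal interpretations among the $I_\sigma$, where $\sigma$ ranges over selections.

**Definition 4 (Survival).** A *renaming* is a map $h:Lb\to Lb$ that fixes the atoms and sends $Lb_R$ into $Lb_R$. It need not be injective. We write $hP$ for the relabelled program. The value $h(U)$ consists of the c-graphs that contain the image of some member of $U$, and $h(I)$ is defined pointwise. A causal stable model $I$ of $P$ *survives* $h$ if $h(I)$ is a causal stable model of $hP$.

On terms, $h(U)$ is just substitution of labels. A renaming never creates explanations:

**Proposition 3.** For every stable model $M$ of $P$, the set $CS(hP,M)$ consists of the $\le$-minimal elements of $\{h(I)\mid I\in CS(P,M)\}$.

To see what a renaming can destroy, take a formula
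$$\Phi(X)=\forall Y\,\exists Z\ (C_1\wedge\dots\wedge C_m),$$
where the $C_j$ are clauses and $Z=\{z_1,\dots,z_n\}$. We may assume that $Y\ne\emptyset$. We may also assume that every clause has a $Z$-literal: add a new $z\in Z$ to each clause, and then add the clause $\bar z$.

Treat each literal as an atom, and let $L_1,\dots,L_s$ list all the literals over $Y$. The program $P_\Phi$ has the following rules, where $d_0$ and $p_0$ both stand for $w$, and $p$ stands for $p_s$.

| Name | Rules | Range |
|---|---|---|
| | $u_0\leftarrow\qquad v_0\leftarrow\qquad k_0\leftarrow\qquad L\leftarrow$ | $L$ a $Z$-literal |
| | $u\leftarrow u_0\qquad w\leftarrow u$ | |
| | $v\leftarrow v_0\qquad g\leftarrow v\qquad g\leftarrow k_{m+n}$ | |
| | $L\leftarrow v$ | $L$ an $X$- or $Y$-literal |
| | $k_j\leftarrow k_{j-1},L$ | $1\le j\le m,\ L\in C_j$ |
| | $p_i\leftarrow p_{i-1},L_i$ | $1\le i\le s$ |
| $D_i$ | $d_i\leftarrow d_{i-1}$ | $1\le i\le s$ |
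| $K_i$ | $k_{m+i}\leftarrow k_{m+i-1}$ | $1\le i\le n$ |
| $V_i$ | $v\leftarrow z_i,\bar z_i$ | $1\le i\le n$ |
| $R_x$ | $x\vee\bar x\leftarrow k_0$ | $x\in X$ |
| $R_y$ | $y\vee\bar y\leftarrow d_s$ | $y\in Y$ |
| $F_i$ | $L_i\vee u\leftarrow w$ | $1\le i\le s$ |
| $W$ | $w\vee v\leftarrow g$ | |

Every rule, including those with an empty body, has its own label in $Lb_R$. Named rules are labelled by their names. The normal rules already derive every atom. Hence $P_\Phi$ has one stable model and is its own core, and its disjunctive rules are classically redundant.

Call a renaming *linking* if $h(F_i)=h(D_i)$ and $h(V_i)=h(K_i)$ for all $i$. It may identify any further labels. For an assignment $\alpha$ to $X$, define the selection $\sigma_\alpha$ as follows. It picks the literal true under $\alpha$ in $R_x$, and it picks $y$ in $R_y$, $L_i$ in $F_i$, and $w$ in $W$.

**Theorem 1.** The interpretations $I_{\sigma_\alpha}$ are pairwise distinct causal stable models of $P_\Phi$. For every linking renaming $h$,
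$$I_{\sigma_\alpha}\text{ survives }h\quad\text{iff}\quad\Phi(\alpha)\text{ is true.}$$
Given $P$, $M$, a selection $\sigma$ and a renaming $h$, it is $\Pi_2^P$-complete to decide whether $I_\sigma$ belongs to $CS(P,M)$ and survives $h$.

The construction adapts the saturation technique of Eiter and Gottlob (1995), but it saturates causes while truth stays fixed. After linking, a model below $I_{\sigma_\alpha}$ may pick any assignment $\beta$ to $Y$ in the rules $R_y$, because $F_i$ absorbs either choice. A derivation of $g$ that avoids $v$ then picks one literal from each clause.

If $\beta$ is a counterexample to $\Phi(\alpha)$, every such derivation uses complementary $Z$-literals, and some $V_i$ satisfies $W$ at no cost. All causes of $w$ then pass through $u$, so the rules $F_i$ also cost nothing, and we get a smaller model. If $\beta$ is not a counterexample, $W$ must give $w$ a cause that avoids $u$. This forces every $F_i$ to cause $L_i$, which restores $I_{\sigma_\alpha}$.

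## 4 Causal queries

For programs without disjunction, sufficiency and necessity queries lie within the first two levels of the polynomial hierarchy (Cabalar et al. 2014b). So do brave and cautious reasoning for standard disjunctive programs (Eiter and Gottlob 1995). The combination reaches the third level, and computing stable models contributes nothing to this.

**Theorem 2.** Brave sufficient explanation and brave sufficient cause are $\Sigma_3^P$-complete. Cautious necessary cause is $\Pi_3^P$-complete. The same is true of the local versions.

Hardness holds for positive programs with at most two atoms in each head and each body, whose normal rules derive every atom. In addition, one may require either that no label occurs on more than two rules, or that all rules have the same label.

Thus, unless $\Sigma_2^P=\Sigma_3^P$, these brave queries have no polynomial-time reduction to the consistency of propositional disjunctive programs, whatever auxiliary atoms are used. We do not study brave necessity or cautious sufficient explanation. Their answers do not change if the non-minimal $I_\sigma$ are admitted, so they do not detect the loss of explanations.

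***Programs with variables.*** Labels can be repeated without the programmer ever writing one twice. An *ordered database* is a structure over a fixed relational schema, with domain $\{0,\dots,d\}$ for some $d\ge1$, that includes the successor relation and marks its first and last elements. We regard it as a set of facts. A function-free program is grounded by letting its variables range over the domain (rules need not be safe), and *each instance inherits the label of its rule*.

**Theorem 3.** A class $\mathcal K$ of ordered databases is in $\Pi_3^P$ iff there are a uniquely labelled function-free program $\Pi$ and ground atoms $v,p$ with the following property: $\mathcal D\in\mathcal K$ exactly when $v$ is a cautious necessary cause of $p$ in the grounding of $\Pi\cup\mathcal D$. Stratified negation and a single disjunctive rule suffice.

In comparison, cautious reasoning in standard disjunctive Datalog captures $\Pi_2^P$ (Eiter, Gottlob and Mannila 1997).

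***Finding one model.*** By Theorem 1, checking whether a given selection describes a causal stable model is $\Pi_2^P$-hard. Producing a selection that passes the check takes only an NP oracle.

**Theorem 4.** Given $P$ and a stable model $M$, a selection $\sigma$ with $I_\sigma\in CS(P,M)$ can be computed in polynomial time with an NP oracle. Unless $\mathrm P=\mathrm{NP}$, the oracle cannot be dropped, even for positive acyclic programs with one disjunctive rule.

## 5 Head cycles and repeated labels

The programs $hP_\Phi$ combine repeated labels with head cycles. We now show that the complexity falls when these are kept apart.

The *dependency graph* has an edge from each positive body atom of a rule to each of its positive head atoms. A *component* is a strongly connected component of this graph. A program is *head-cycle-free* if no rule has two distinct positive head atoms in one component (Ben-Eliyahu and Dechter 1994).

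**Definition 5 (Tame program).** An atom $b$ is *plain* if the program contains the fact $b$, or if every rule with $b$ in its positive head has a label that no other rule has. A program is *tame* if, whenever two distinct positive head atoms of a rule lie in one component, both are plain.

Head-cycle-free programs are tame under every labelling. Uniquely labelled programs are tame whatever their cycles.

**Definition 6 (Forced rules).** Let $\sigma$ be a selection and $S\subseteq\sigma$. We say that $S$ *forces* a core rule $r=(\ell:H\leftarrow B)$ if
$$I_S(B)\cdot\ell\cdot b\ \not\le\ I_\sigma(b)\qquad\text{for all } b\in H\setminus\{\sigma(r)\}.$$
The set $Frc(\sigma)$ is obtained from $S=\emptyset$ by repeatedly adding $r^{\sigma(r)}$ for rules $r$ that $S$ forces.

The condition is monotone in $S$, so the order of the additions does not matter.

**Theorem 5.** Let $M$ be a stable model of a tame program $P$, and let $\sigma$ be a selection. Then $I_\sigma\in CS(P,M)$ iff $I_\sigma=I_{Frc(\sigma)}$.

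For instance, take the selection of $prison$ in $P_1$. Before the renaming, the disjunctive rule is forced, since $drunk\cdot r_1\cdot fine\not\le I'(fine)$. After the renaming it is no longer forced, and the model is rejected.

**Corollary 1.** Brave sufficient explanation is complete for the classes below. Cautious necessary cause is complete for their complements.

| Programs | Local query | Unrestricted query |
|---|---|---|
| head-cycle-free | NP | NP |
| tame | NP | $\Sigma_2^P$ |
| arbitrary | $\Sigma_3^P$ | $\Sigma_3^P$ |

So head cycles, which cost one level under the standard semantics, cost two levels under the causal one.

***Causal-choice rules.*** Cabalar and Fandinno (2016) also introduce rules $\ell:H\leftsquigarrow B$, read as "$B$ may cause $H$". The reduct with respect to $I$ treats them as ordinary rules, but retains the resulting positive rule only if $I$ satisfies it.

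**Proposition 4.** $I$ is a causal stable model of a program with causal-choice rules iff it is a causal stable model of some program obtained by deleting some of those rules and making the others ordinary.

By guessing which rules to delete, we see that the last column of the table remains valid with causal-choice rules. Here the classes are defined by reading $\leftsquigarrow$ as $\leftarrow$.

Moreover, if no rule has two positive head atoms, every core has just one selection. Propositions 2–4 then show that every causal stable model survives every renaming. The loss of explanations is therefore due to disjunction.

## 6 Related Work

The closest work is the semantics of Cabalar and Fandinno (2016), the substitution theorem of Cabalar et al. (2014a), and the complexity analysis of Cabalar et al. (2014b). The last two concern non-disjunctive programs, under a variant of the semantics that does not record head atoms in justifications. Proposition 1 adapts their correspondence between causal graphs and proofs. Cabalar and Fandinno observe that model existence is $\Sigma_2^P$-complete and leave the complexity of causal queries open. They do not discuss renaming.

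The substitution theorem is analogous to the fact that semiring provenance commutes with homomorphisms (Green, Karvounarakis and Tannen 2007). Proposition 3 shows what remains of this principle under disjunction, and Theorem 1 measures what is lost.

Selecting head atoms is a familiar device, used in split programs (Sakama and Inoue 1994) and in determining inference (Shen and Eiter 2019). The support graphs of Cabalar and Muñiz (2024) also explain models of disjunctive programs, and they are computed by an ASP encoding. That approach forbids repeated labels and does not minimise causal values, so our lower bounds do not apply to it. Eiter, Geibinger and Saribatur (2026) survey other explanation methods and identify head cycles as an obstacle for existing tools.

Other extensions of ASP reach the third level through additional machinery, such as abduction (Eiter, Gottlob and Leone 1997) or quantifiers over answer sets (Amendola, Ricca and Truszczyński 2019). In Theorem 2, all three quantifiers arise from explaining the only stable model of a positive program.

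## 7 Conclusions and open issues

With disjunction, rule labels help determine which explanations exist. Identifying labels in pairs can impose an arbitrary $\Pi_2^P$ test on explanations, and this puts basic causal queries on the third level of the polynomial hierarchy. For an implementation, giving each ground rule its own label keeps the local queries of Corollary 1 on the first level. However, merging the labels afterwards does not in general give the causal stable models of the merged program.

We have not determined the complexity of cautious sufficient cause, or of sufficient *cause* queries for tame programs. The combined complexity for programs with variables also remains open.

## Appendix: Proofs

### A.1 Selections and renamings

**Proof of Proposition 1.** The displayed condition defines an interpretation, because $N[G]$ grows with $G$. Let $\rho=(\ell:a\leftarrow B)\in N$ and $G\in I_N(B)$. Each $b\in B$ is derived by $N[G]$, so it is a vertex of $G$. Hence $G\cdot\ell\cdot a$ contains $G\cup E(\rho)$ and belongs to $I_N(a)$. Thus $I_N$ is a model.

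Let $J$ be any model of $N$, and fix $G$. Let $G_a$ be the subgraph of $G$ induced by $\{x\mid(x,a)\in G\}$. We show by induction on derivations that $a\in Cn(N[G])$ implies $G_a\in J(a)$, and hence $G\in J(a)$.

Suppose $a$ is derived by $(\ell:a\leftarrow B)\in N[G]$, with $G_b\in J(b)$ for all $b\in B$. The least c-graph $G'$ containing these $G_b$ lies in $J(B)$, so $G'\cdot\ell\cdot a\in J(a)$. By transitivity, $G$ has edges from every vertex of $G'$ to both $\ell$ and $a$. It also has the edge $(\ell,a)$. So $G'\cdot\ell\cdot a\subseteq G_a$. ∎

**Proof of Proposition 2.** Every non-zero value contains the complete graph on $Lb$. So $J(B)\ne0$ iff $B\subseteq Atoms(J)$. In that case a rule with body $B$ can be satisfied only through an atom of $Atoms(J)$, and otherwise it is satisfied trivially. Two facts follow.

- If $J$ is a model of $P^M$, then $Atoms(J)$ is a classical model of $P^M$, so it is not a proper subset of $M$.
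- If $Atoms(J)\subseteq M$, then $J$ is a model of $P^M$ iff it is a model of $P_M$.

Hence $CS(P,M)$ consists of the $\le$-minimal models of $P_M$ whose set of atoms is $M$.

Every model of $P_M$ satisfies some selection $\sigma$, and so lies above $I_\sigma$, which is itself a model of $P_M$. Finally, $Atoms(I_\sigma)=Cn(\sigma)\subseteq M$, and the two facts give equality. ∎

There are finitely many selections, so every model of $P_M$ lies above a minimal one.

**Proof of Proposition 3.** Let $h^{-1}G$ be the c-graph $\{(x,y)\mid(hx,hy)\in G\}$. Then $G\in h(U)$ iff $h^{-1}G\in U$. Also $E(h\rho)\subseteq G$ iff $E(\rho)\subseteq h^{-1}G$. By Proposition 1,
$$h(I_N)=I_{hN}.\tag{1}$$
So each $h(I)$ with $I\in CS(P,M)$ is a model of $(hP)_M=h(P_M)$.

Conversely, any model of $h(P_M)$ satisfies $h\sigma$ for some selection $\sigma$ of $P_M$. It therefore lies above $h(I_\sigma)$, and so above $h(I)$ for some $I\in CS(P,M)$. The minimal models are thus the minimal images. ∎

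### A.2 The program $P_\Phi$

Distinct rules of $P_\Phi$ differ in head or body, so we use the same names for rules and selections of $P_\Phi$ and $hP_\Phi$. In the three lemmas, $I_\sigma$ is computed in $hP_\Phi$.

For a set $T$ of atoms, let $G_T$ be the complete graph on $T\cup Lb_R$. Let $\sigma|T$ be the set of rules of $\sigma$ whose atoms all lie in $T$. Then $\sigma[G_T]=\sigma|T$, whatever $h$ is. Hence
$$I_\tau\le I_\sigma\quad\text{implies}\quad Cn(\tau|T)\subseteq Cn(\sigma|T).\tag{2}$$

**Lemma 1.** Let $h$ be linking, $\sigma(F_i)=L_i$ and $L_i\in\{y,\bar y\}$. Then $I_\sigma$ satisfies $R_y$ through $L_i$.

*Proof.* Let $G\in I_\sigma(d_s)$. Then $\sigma[G]$ derives $w$ and contains $D_1,\dots,D_s$. By transitivity, $(w,h(D_i))\in G$. The graph $G'=G\cdot h(R_y)\cdot L_i$ also contains $(h(D_i),L_i)$. Since $h(D_i)=h(F_i)$, we have $F_i^{L_i}\in\sigma[G']$. So $G'\in I_\sigma(L_i)$. ∎

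**Lemma 2.** $I_{\sigma_\alpha}$ is a minimal model of $hP_\Phi$ in each of the following cases: (a) $h$ is linking and $\Phi(\alpha)$ is true; (b) $h$ is the identity.

*Proof.* Write $\sigma=\sigma_\alpha$, and let $\tau$ be a selection with $I_\tau\le I_\sigma$. We show that $I_\tau=I_\sigma$, starting with case (a).

*Step 1.* Let $L=\tau(R_x)$ and $T=\{k_0,L\}$. Then $\tau|T$ derives $L$. By (2), so does $\sigma|T$, which means that $\sigma(R_x)=L$. Thus $\tau$ agrees with $\alpha$.

*Step 2.* Let $\beta$ be the assignment to $Y$ chosen by $\tau$ in the rules $R_y$. Choose an assignment $\gamma$ to $Z$ such that $\alpha,\beta,\gamma$ satisfy all the clauses. Let $T$ consist of the literals true under $\alpha,\beta,\gamma$, together with
$$u_0,\ u,\ w,\ d_1,\dots,d_s,\ k_0,\dots,k_{m+n},\ g,\ v.$$
Then $\tau|T$ derives $d_s$, all these literals, all the $k_j$, and $g$. If $\tau(W)=v$, it also derives $v$. But $\sigma|T$ has no rule with head $v$, since $T$ contains neither $v_0$ nor a complementary pair. By (2), $\tau(W)=w$.

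*Step 3.* Let $T=\{v_0,v,g,w,u\}$. By Step 2, $\tau|T$ derives $w$. The program $\sigma|T$ has no rule with head $u$. By (2), $\tau(F_i)=L_i$ for all $i$.

*Step 4.* Now $\tau$ and $\sigma$ can differ only on the rules $R_y$. By Lemma 1, $I_\tau$ satisfies each $R_y$ through both head atoms. So $I_\tau$ is a model of $\sigma$, and $I_\sigma\le I_\tau$.

In case (b), Steps 1 and 3 are unchanged. Labels are now distinct, so deleting a rule label from $G_T$ disables only that rule.

In Step 2, put all $Z$-literals in $T$ in place of those of $\gamma$, and delete the vertices $V_i$ from $G_T$. On this graph $\tau$ derives $g$, since every clause has a $Z$-literal, while $\sigma$ has no rule with head $v$. So again $\tau(W)=w$.

In place of Step 4, take $T=\{u_0,u,w,d_1,\dots,d_s,\bar y\}$ and delete the vertices $F_i$ from $G_T$. On this graph $\tau$ derives $d_s$, while $\sigma$ has no rule with head $\bar y$. So $\tau(R_y)=y$ for all $y$, and $\tau=\sigma$. ∎

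**Lemma 3.** Let $h$ be linking and $\Phi(\alpha)$ false. Let $\sigma$ be any selection that agrees with $\alpha$ on the rules $R_x$. If some member of $I_\sigma(p)$ does not have $v$ as a vertex, then $I_\sigma$ is not minimal.

*Proof.* Choose an assignment $\beta$ to $Y$ such that no assignment to $Z$ satisfies the clauses under $\alpha,\beta$. Let $S$ consist of the normal rules of $hP_\Phi$, together with the rules $R_x$ and $R_y$ restricted to the literals true under $\alpha$ and $\beta$.

*$I_S$ satisfies each $F_i$ through $u$.* The only rule of $S$ with head $w$ is $w\leftarrow u$. So $I_S(w)\le I_S(u)$, and absorption applies.

*$I_S$ satisfies $W$ through $v$.* Let $G\in I_S(g)$ and $G'=G\cdot h(W)\cdot v$. If $S[G]$ derives $v$, then $G'\in I_S(v)$. Otherwise $g$ is derived from $k_{m+n}$. Then $S[G]$ contains all the $K_i$ and, for each $j$, a rule $k_j\leftarrow k_{j-1},L^j$ with $L^j\in Cn(S[G])$.

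Since $v$ is not derived, every $X$- or $Y$-literal among the $L^j$ is true under $\alpha,\beta$. By the choice of $\beta$, the $L^j$ must therefore include a pair $z_i,\bar z_i$. By transitivity along the chain of the $k_j$, the graph $G$ has edges from both literals to $h(K_i)=h(V_i)$. The graph $G'$ also has the edge $(h(V_i),v)$. So $V_i\in S[G']$, and $G'\in I_S(v)$.

Thus $I_S$ is a model of $hP_\Phi$.

*$I_S\le I_\sigma$.* By hypothesis, $\sigma$ derives each $L_i$ without using $v$. So it contains $R_y^{L_i}$ or $F_i^{L_i}$, where $y$ is the variable of $L_i$. In either case, using Lemma 1 for the second, $I_\sigma$ satisfies $R_y^{L_i}$. Hence $I_\sigma$ is a model of $S$.

*$I_S\ne I_\sigma$.* A $Y$-literal false under $\beta$ can be derived in $S$ only from $v$. So every member of $I_S(p)$ has $v$ as a vertex. ∎

Let $T_0=\{u_0,u,w,L_1,\dots,L_s,p_1,\dots,p_s\}$, and let $G_0$ be the least c-graph containing the patterns of $\sigma_\alpha|T_0$. It does not depend on $\alpha$, and $v$ is not one of its vertices. We have $\sigma_\alpha[G_0]=\sigma_\alpha|T_0$. This program derives $p$, and each of its rules is needed to do so. Therefore
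$$G_0\text{ is a sufficient cause of }p\text{ in }I_{\sigma_\alpha}.\tag{3}$$

**Proof of Theorem 1.** Lemma 2(b) shows that the $I_{\sigma_\alpha}$ are causal stable models of $P_\Phi$, and Step 1 shows that they are distinct. By (1), the image of $I_{\sigma_\alpha}$ is the least model of $\sigma_\alpha$ in $hP_\Phi$. If $\Phi(\alpha)$ is true, this model is minimal by Lemma 2(a). Otherwise it is not minimal, by (3) and Lemma 3. Taking $X=\emptyset$ gives $\Pi_2^P$-hardness (Stockmeyer 1976).

For membership, Proposition 1 decides $G\in I_N(a)$ in polynomial time, so $I_N\le I_{N'}$ is in coNP. A model $I_N$ of a core is minimal iff every selection $\tau$ satisfies $I_\tau\not\le I_N$ or $I_N\le I_\tau$. This condition is in $\Pi_2^P$. Apply it to $\sigma$ in $P_M$ and to $h\sigma$ in $(hP)_M$. The stability of $M$ is a coNP condition. ∎

### A.3 Causal queries

**Proof of Theorem 2.** For a given $I_\sigma$, each property in Definition 3 is decidable with an NP oracle, by Proposition 1. To find a causal stable model that has or lacks the property, guess $M$ and $\sigma$ and apply the $\Pi_2^P$ test above. This gives the upper bounds.

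Deciding $\exists X\,\Phi(X)$ is $\Sigma_3^P$-complete (Stockmeyer 1976). Let $h$ be linking.

- If the formula is true, Lemma 2(a) and (3) give a causal stable model of $hP_\Phi$ in which $G_0$ is a sufficient cause of $p$. In that model $v$ is not a necessary cause of $p$.
- If it is false, Proposition 2 and Lemma 3 show that $v$ is a necessary cause of $p$ in every causal stable model. Then $G_0$ is not a sufficient explanation in any of them.

There is only one stable model, so the reduction also covers the local versions. For the two restrictions on labels, let $h$ identify only the required pairs, or let it be constant on $Lb_R$. ∎

**Proof of Theorem 3.** A fixed program has a grounding of polynomial size, so Theorem 2 gives one direction.

Conversely, let $\mathcal K\in\Pi_3^P$. From $\mathcal D$ one can compute in polynomial time a formula $\Phi$ such that $\mathcal D\notin\mathcal K$ iff $\exists X\,\Phi(X)$. For a suitable constant $c$, name the atoms of $P_\Phi$ by distinct atoms $q(\mathbf t)$, where $\mathbf t$ is a $c$-tuple of domain elements. Take $v=q(0,\dots,0)$ and $p=q(1,\dots,1)$.

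Let $nofact(\mathbf t)$ hold unless $q(\mathbf t)\leftarrow$ is a rule of $P_\Phi$. Let $norule(\mathbf t_1,\mathbf t_2,\mathbf t_3,\mathbf t_4)$ hold unless $P_\Phi$ has a rule with head $\{q(\mathbf t_1),q(\mathbf t_2)\}$ and body $\{q(\mathbf t_3),q(\mathbf t_4)\}$, where tuples may coincide.

Every polynomial-time computable relation on ordered databases is definable by a stratified normal program (see Abiteboul, Hull and Vianu 1995). Take such a program for these two relations, with fresh distinct labels and without $q$. Obtain $\Pi$ by adding the following rules, in which the tuples are variables:
$$e:\ q(\mathbf t)\leftarrow not\ nofact(\mathbf t)$$
$$\ell:\ q(\mathbf t_1)\vee q(\mathbf t_2)\leftarrow q(\mathbf t_3),\,q(\mathbf t_4),\ not\ norule(\mathbf t_1,\mathbf t_2,\mathbf t_3,\mathbf t_4)$$

The grounding has a unique stable model. Its reduct is the union of $hP_\Phi$ and a normal positive program on other atoms. Here $h$ gives the label $e$ to the rules with an empty body and $\ell$ to all the others, so it is linking. By Proposition 1, the normal part has the same values under every selection and does not affect the values of the $q$-atoms. The proof of Theorem 2 now applies. ∎

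**Proof of Theorem 4.** For each core rule $r$ we maintain a set $H_r$ of allowed head atoms, initially its whole head. Let $\mathcal B$ be the set of selections that use only allowed atoms. The invariant is that $\mathcal B$ is non-empty and *downward closed*: if $\sigma\in\mathcal B$ and $\tau$ is a selection with $I_\tau\le I_\sigma$, then $\tau\in\mathcal B$.

Use the oracle to look for a c-graph $G$ such that $Cn(\sigma[G])$ is not the same for all $\sigma\in\mathcal B$. If there is none, all members of $\mathcal B$ have the same least model. By the invariant it is minimal, so output any member.

Otherwise, find a $\subseteq$-minimal set $T$ among the sets $Cn(\sigma[G])$ with $\sigma\in\mathcal B$. This takes at most $|M|+1$ NP searches. For each rule $r$ with body contained in $T$, delete from $H_r$ every $a\notin T$ with $E(r^a)\subseteq G$.

The remaining selections are those $\sigma\in\mathcal B$ for which $T$ is closed under $\sigma[G]$. By the minimality of $T$, they are exactly those with $Cn(\sigma[G])=T$. So they form a non-empty proper subset of $\mathcal B$. If $\sigma$ remains and $I_\tau\le I_\sigma$, then $\tau\in\mathcal B$ and $Cn(\tau[G])\subseteq T$, so $\tau$ remains too. The invariant is preserved. Each round deletes an allowed atom, so there are polynomially many rounds.

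For the lower bound, let $C_1,\dots,C_m$ be non-empty clauses over $z_1,\dots,z_n$, including $z_1\vee\bar z_1$. All rules below have the same label $\ell\in Lb_R$. Let $N$ contain $k_0\leftarrow$, the rule $L\leftarrow$ for every literal $L$, the rules $k_j\leftarrow k_{j-1},L$ for $L\in C_j$, and
$$t\leftarrow z_1\qquad f\leftarrow\bar z_1\qquad t\leftarrow z_i,\bar z_i\qquad f\leftarrow z_i,\bar z_i\qquad(1\le i\le n).$$
Add the rule $r=(\ell:t\vee f\leftarrow k_m)$. The only stable model contains all atoms. We claim that $I_N$ satisfies $r^t$ iff every satisfying assignment makes $z_1$ true.

Suppose the latter holds, and let $G\in I_N(k_m)$. The literals used to derive $k_m$ in $N[G]$ include $z_1$ or a complementary pair. In both cases $N[G\cdot\ell\cdot t]$ derives $t$. Conversely, take a satisfying assignment with $z_1$ false, and let $T$ consist of its literals, the $k_j$ and $t$. Then $G_T\in I_N(k_m)$, but $G_T\cdot\ell\cdot t=G_T\notin I_N(t)$. This proves the claim, and the symmetric claim holds for $f$.

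So if the clauses are satisfiable and force $z_1$ to be true, then $I_{N\cup\{r^t\}}=I_N<I_{N\cup\{r^f\}}$, and the algorithm must select $t$. Symmetrically, it must select $f$ if they force $z_1$ to be false. Its output thus gives a value for $z_1$ that preserves satisfiability. Substituting this value and repeating, rejecting if an empty clause appears, decides SAT with at most $n$ calls. ∎

### A.4 Tame programs and causal-choice rules

**Lemma 4.** For any program $P$ with stable model $M$, every model $J\le I_\sigma$ of $P_M$ satisfies $Frc(\sigma)$.

*Proof.* Suppose inductively that $J$ satisfies $S$, and that $S$ forces $r=(\ell:H\leftarrow B)$. Let $J$ satisfy $r$ through $b$. Then
$$I_S(B)\cdot\ell\cdot b\le J(B)\cdot\ell\cdot b\le J(b)\le I_\sigma(b),$$
so $b=\sigma(r)$. ∎

**Proof of Theorem 5.** Put $S=Frc(\sigma)$. If $I_S=I_\sigma$, Lemma 4 shows that $I_\sigma$ is minimal.

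Suppose instead that $I_S<I_\sigma$. The core of a tame program is tame, since passing to it keeps the facts and otherwise only removes rules and literals. Choose a component $\Gamma$ of $P_M$ on which $I_S$ and $I_\sigma$ differ, such that they agree on all other components from which $\Gamma$ is reachable. Let $J$ equal $I_S$ on $\Gamma$ and $I_\sigma$ elsewhere. Then $J<I_\sigma$. We show that $J$ satisfies every core rule $r=(\ell:H\leftarrow B)$, so that $I_\sigma$ is not minimal.

Let $a=\sigma(r)$. If $a\notin\Gamma$, then $J(B)\le I_\sigma(B)$ and $J(a)=I_\sigma(a)$, so $J$ satisfies $r$ through $a$.

Now let $a\in\Gamma$, so that $J(B)=I_S(B)$. If $r^a\in S$, then $J$ again satisfies $r$ through $a$. Otherwise $S$ does not force $r$, and some $b\in H\setminus\{a\}$ has
$$I_S(B)\cdot\ell\cdot b\le I_\sigma(b).\tag{4}$$
If $b\notin\Gamma$, this says that $J$ satisfies $r$ through $b$. If $b\in\Gamma$, then $b$ is plain, and it suffices to prove $I_S(B)\cdot\ell\cdot b\le I_S(b)$. There are two cases.

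- *The program contains the fact $b$.* Normal rules are forced vacuously, so this fact is in $S$. By absorption, $I_S(B)\cdot\ell\cdot b\le b\le I_S(b)$.
- *It does not.* Let $\Lambda$ be the set of labels of the rules of $\sigma$ with head $b$. These labels lie in $Lb_R$ and occur on no other rule, so in particular $\ell\notin\Lambda$. Let $G$ be the complete graph on $Lb\setminus\Lambda$. Then $G\cdot\ell\cdot b=G\notin I_\sigma(b)$, so (4) gives $G\notin I_S(B)$. But $S[G]$ is exactly $S$ without its rules with head $b$. Hence every subset of $S$ that derives all of $B$ also derives $b$. So $I_S(B)\le I_S(b)$, and absorption applies. ∎

**Proof of Corollary 1.** The last row is Theorem 2.

*Upper bounds.* Let $P$ be tame and $M$ stable. Guess $\sigma$ and a sequence of additions as in Definition 6, ending in some $S\subseteq Frc(\sigma)$. For each required condition $I_{S'}(B)\cdot\ell\cdot b\not\le I_\sigma(b)$, guess a witness $G'\in I_{S'}(B)$ with $G'\cdot\ell\cdot b\notin I_\sigma(b)$. Accept if the witnesses are correct and $G\in I_S(p)$. By Proposition 1, these checks take polynomial time.

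If the procedure accepts, Lemma 4 shows that $G\in I(p)$ for any minimal model $I\le I_\sigma$. Conversely, if $G\in I(p)$ for some $I\in CS(P,M)$, Proposition 2 and Theorem 5 provide an accepting guess. So local brave sufficient explanation is in NP.

Local cautious necessity of $G$ fails iff $p\notin M$ or some c-graph not containing $G$ is a local brave sufficient explanation for $p$. So it is in coNP.

For unrestricted queries, also guess $M$. Stability is a coNP condition in general, and it is decidable in polynomial time for head-cycle-free programs (Ben-Eliyahu and Dechter 1994).

*Lower bounds.* The complete graph is a sufficient explanation for $p$ iff $p$ is true. The empty graph is a necessary cause of $p$ iff $p$ is true. So the unrestricted queries include standard brave and cautious reasoning. These are NP- and coNP-hard for normal programs (Marek and Truszczyński 1991). They are $\Sigma_2^P$- and $\Pi_2^P$-hard for disjunctive programs (Eiter and Gottlob 1995), which we may label uniquely.

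For the local queries, take non-empty clauses $C_1,\dots,C_m$ over $X$. Use the facts $v$ and $k_0$, and the uniquely labelled rules $L\leftarrow v$ for all literals $L$, $x\vee\bar x\leftarrow k_0$ for $x\in X$, and $k_j\leftarrow k_{j-1},L$ for $L\in C_j$. This program is acyclic, and its only stable model contains all atoms. Its selections are the assignments to $X$. As in Step 1 of Lemma 2, their least models are pairwise incomparable, so all are causal stable models.

A selection derives $k_m$ without $v$ iff it satisfies the clauses. Hence the clauses are satisfiable iff the complete graph on $Lb\setminus\{v\}$ is a brave sufficient explanation for $k_m$, iff $v$ is not a cautious necessary cause of $k_m$. ∎

**Proof of Proposition 4.** Let $I$ be a causal stable model of $P$. Make ordinary the causal-choice rules that contribute to the reduct $P^I$, and delete the others. This leaves the reduct unchanged.

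Conversely, let $I$ be a causal stable model of a program $P'$ obtained as in the statement. Since $I$ satisfies $P'^I$, we have $P'^I\subseteq P^I$. Every other rule of $P^I$ is satisfied by $I$, by the definition of the reduct. So $I$ is a model of $P^I$. It is $\sqsubseteq$-minimal because it is already $\sqsubseteq$-minimal for the subset $P'^I$. ∎
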